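# Globally Optimal Linear Features for Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of $r$ linear features that maximize the divergence between two $p$-dimensional Gaussian classes. Exact solutions have been known since the 1960s when the classes share a mean or a covariance, and when $r=1$. The general case has been handled by heuristics and local search. We solve it for the Kullback–Leibler, Bhattacharyya, Chernoff and Jeffreys criteria, with arbitrary means and covariances and for every $r$. The nonconvex search over $r(p-r)$ variables reduces exactly to a search over one real parameter for the Kullback–Leibler divergence, and over two for the other criteria. The features are regularized discriminant directions whose regularization parameters are the extreme roots of one scalar equation. As a consequence, a projection within $\varepsilon$ of the global optimum can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

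## I. Introduction

When two Gaussian classes share a covariance matrix, Fisher's direction [1] retains all the information that distinguishes them. When the covariances differ, the Bayes rule is quadratic and a projection generally loses information. The classical formulation of feature extraction then asks for the $r$ linear features under which the classes are farthest apart. The usual criteria are the Kullback–Leibler (KL) divergence, its symmetrization due to Jeffreys, and the Bhattacharyya and Chernoff distances. Each leads to a nonconvex problem that can have spurious local maxima.

Several special cases are well understood. For equal means, Kadota and Shepp [2] and Tou and Heydorn [3] showed that the best features are extreme generalized eigenvectors of the two covariances. Chernoff information and other $f$-divergences are studied in that setting in [4], [5]. For a single feature, the best direction belongs to the one-parameter family of Anderson and Bahadur [6], as shown in [7].

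For the general case, Fukunaga [8, Ch. 10] offers numerical search or suboptimal rules. Loog and Duin [9] optimize a surrogate criterion, and Rueda and Herrera [10] apply gradient ascent to the Chernoff distance. More recently, Chen and Kortje [11] gave two explicit constructions for the KL divergence, which are optimal under additional conditions. These remain the linear methods on which [12] builds. We know of no earlier global solution or polynomial-time algorithm for general means, covariances and $r$.

The difficulty is that the mean and covariance terms favor different subspaces. We merge them into a single sum over the roots of a polynomial with free parameters. The parameters are then chosen so that all but $r$ of the roots cost nothing, and interlacing identifies the best values of the others. Our results are the following.

- We give an exact formula for the largest Rényi divergence of any order $\alpha\in(0,1]$ that $r$ features can retain, together with the features. This covers the KL, Bhattacharyya, Hellinger and Chernoff criteria.
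- We reduce the Jeffreys criterion to an explicit two-parameter family of subspaces.
- We show that all these criteria, and Chernoff information, can be globally maximized in deterministic polynomial time.

The tools are classical: secular equations [13], the interpolation property of rational Krylov projections used in model reduction [14], and rational approximation of the sign function [16]. The idea of absorbing a Gaussian mean into a covariance of one more dimension appears in [15].

Section II states the problem, Section III gives its solution, and Section IV treats computation. Section V concludes. The proofs are in the appendices.

**Notations:** A scalar added to a matrix stands for that multiple of the identity. Functions of symmetric matrices act on the eigenvalues, and $\operatorname{ind}M$ is the number of positive eigenvalues of $M$. The compression of $M$ to a subspace with orthonormal basis $W$ is $W^\top MW$. Roots are counted with multiplicity. We write $\psi(x)=x-1-\log|x|$.

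## II. Linear Feature Extraction for Binary Classification

Class $i\in\{0,1\}$ has a known law $\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^p$, with $\Sigma_i$ positive definite. Put $\mu=\mu_1-\mu_0$ and fix $1\le r<p$. For $W\in\mathbb R^{p\times r}$ of rank $r$, let $f_0,f_1$ be the class densities of $W^\top x$. Their divergences depend only on the column space $V$ of $W$. For $\alpha\in(0,1)$ and $\beta=1-\alpha$, define

$$D_\alpha(V)=-\frac1\beta\log\int f_1^\alpha f_0^\beta,\qquad D_1(V)=\int f_1\log\frac{f_1}{f_0},\qquad J(V)=\int (f_1-f_0)\log\frac{f_1}{f_0}.$$

These are the Rényi, KL and Jeffreys divergences. The Chernoff distance is $\beta D_\alpha$. Its value at $\alpha=1/2$ is the Bhattacharyya distance, and its supremum over $\alpha$ is the Chernoff information.

Given $\alpha\in(0,1]$, we choose coordinates in which $\alpha\Sigma_0+\beta\Sigma_1=I$, and set $T=\Sigma_1-\Sigma_0$. Then $\Sigma_1=I+\alpha T$ and $\Sigma_0=I-\beta T$, so the spectrum of $T$ lies in $\mathcal I=(-1/\alpha,1/\beta)$. We take $W$ orthonormal and put $B=W^\top TW$ and $m=W^\top\mu$. The Gaussian integrals give

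$$D_\alpha(V)=\frac\alpha2\left[\|m\|^2+\operatorname{tr}\phi(B)\right],\qquad \phi(u)=-\frac{\log|1+\alpha u|}{\alpha}-\frac{\log|1-\beta u|}{\beta}. \tag{1}$$

For $\alpha=1$, read $1/\beta=\infty$ and $\phi(u)=u-\log|1+u|$. In every case,

$$\phi(0)=0,\qquad \phi'(u)=\frac{u}{q(u)},\qquad q(u)=(1+\alpha u)(1-\beta u). \tag{2}$$

In particular, $\phi\ge0$ on $\mathcal I$. For the Jeffreys divergence we use the coordinates of $\alpha=1/2$, in which

$$J(V)=2\operatorname{tr}\omega(B)+m^\top\omega(B)m-2r,\qquad \omega(u)=\frac1{2-u}+\frac1{2+u}. \tag{3}$$

Finally, define

$$w(u)=(u-T)^{-1}\mu,\qquad G(u)=\mu^\top(u-T)^{-1}\mu,\qquad G_V(u)=m^\top(u-B)^{-1}m.$$

In the original coordinates, $w(u)$ is the feature $[(1+\alpha u)\Sigma_0-(1-\beta u)\Sigma_1]^{-1}\mu$. It is a discriminant direction in which one covariance is regularized by a multiple, of either sign, of the other.

## III. Main Results

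The description of the features uses a genericity condition. The value formula in Theorem 1 and the algorithm in Theorem 3 do not need it.

**Assumption 1 (Regularity).** The eigenvalues of $T$ are simple and nonzero, and $\mu$ is orthogonal to no eigenvector of $T$.

An arbitrarily small perturbation enforces this condition. For $0\le j\le r$, let

$$S_j=\{0,\dots,j-1\}\cup\{p-r+j+1,\dots,p\}.$$

From an ordered list $\sigma_0,\dots,\sigma_p$, this set selects the $j$ smallest and the $r-j$ largest entries.

### A. The KL, Bhattacharyya and Chernoff Criteria

*1) The secular equation:* For real parameters $s,t$, put

$$L(u)=s(1+\alpha u)-t(1-\beta u),\qquad F(u)=L(u)-q(u)G(u).$$

Partial fractions give

$$F(u)=zu-c-\mu^\top q(T)(u-T)^{-1}\mu, \tag{4}$$

where

$$z=\alpha s+\beta t+\alpha\beta\|\mu\|^2,\qquad c=t-s+(\alpha-\beta)\|\mu\|^2-\alpha\beta\,\mu^\top T\mu.$$

If $z>0$, the roots $\sigma_0\le\dots\le\sigma_p$ of the polynomial $R(u)=\det(u-T)F(u)$ are therefore the eigenvalues of the symmetric matrix

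$$A=\begin{pmatrix}T& z^{-1/2}q(T)^{1/2}\mu\\ z^{-1/2}\mu^\top q(T)^{1/2}& c/z\end{pmatrix}.$$

We call $(s,t,j)$ *admissible* if

- $s\ne0$, $t\ne0$ and $z>0$;
- $0\le j\le r$, with $j>0$ when $t<0$ and $j<r$ when $s<0$.

When $\alpha=1$, we fix $s=1$ throughout, so that $z=1$, and we omit all terms of the form $\psi(\cdot)/\beta$.

*2) The global optimum:* Define

$$\Phi(s,t,j)=\sum_{k\in S_j}\phi(\sigma_k)-\frac{\psi(t)}\alpha-\frac{\psi(s)}\beta.$$

**Theorem 1.** *For every pair of Gaussian classes and every $\alpha\in(0,1]$,*

$$\max_{\dim V=r}D_\alpha(V)=\frac\alpha2\sup_{(s,t,j)\ \mathrm{admissible}}\Phi(s,t,j).$$

*Under Assumption 1, every admissible triple gives an $r$-dimensional space $V=\operatorname{span}\{w(\sigma_k):k\in S_j\}$ with $D_\alpha(V)\ge\frac\alpha2\Phi(s,t,j)$.*

*Proof:* See Appendix A.

The KL case is especially simple.

**Corollary 1.** *Choose coordinates with $\Sigma_0=I$, and consider the eigenvalues of*

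$$\begin{pmatrix}\Sigma_1&\Sigma_1^{1/2}\mu\\ \mu^\top\Sigma_1^{1/2}&t+\|\mu\|^2\end{pmatrix}.$$

*For $t>0$, let $E(t)$ be the sum of the $r$ largest values of $\psi$ at these eigenvalues. For $t<0$, let $E(t)$ be the value of $\psi$ at the unique negative eigenvalue, plus its $r-1$ largest values at the others. Then*

$$\max_{\dim V=r}D_1(V)=\tfrac12\sup_{t\ne0}\,[E(t)-\psi(t)].$$

*Proof:* The matrix is $I+A$, and $\phi(u)=\psi(1+u)$. Since $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$, a best selection is one of the admissible sets $S_j$. ∎

**Remark 1.** The proof also gives an improvement step. Let $V$ have $B$ invertible, and set

$$s=1-\alpha\beta\|m\|^2-\beta\,m^\top B^{-1}m,\qquad t=1-\alpha\beta\|m\|^2+\alpha\,m^\top B^{-1}m.$$

If $st\ne0$, then $D_\alpha(V)\le\frac\alpha2\Phi(s,t,j)$ for some admissible $j$. Hence the supremum is attained whenever some optimal $V$ meets these conditions.

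*3) Some special cases:*

a) If $\mu=0$ and $s=t=1$, the roots are $0$ and the eigenvalues of $T$. Maximizing over $j$ gives the equal-mean rule of [2].

b) If $\Sigma_0=\Sigma_1$, $\mu\neq0$ and $r=1$, Corollary 1 returns Fisher's value $\|\mu\|^2/2$, but only as $|t|\to\infty$. This is why the theorem has a supremum.

c) Let $\Sigma_0=I$, $\Sigma_1=\operatorname{diag}(1/2,3)$, $\mu=(1,1)^\top$ and $r=1$. At $t=11/5$ the largest root is $\sigma_2=9/2$, and $w(\sigma_2)$ is proportional to $(1,2)^\top$. This feature has $2D_1=\Phi=3.3-\log2.5\approx2.38$. The direction $\mu$ gives $2.19$, and the better eigenvector gives $1.90$.

### B. The Jeffreys Criterion

For real parameters $\gamma,\kappa$, put

$$\ell(u)=\gamma+\kappa u,\qquad H(u)=G(u)+\frac{4u}{u^2-4},\qquad Q(u)=(u^2-4)\det(u-T)\,[1-\ell(u)H(u)].$$

Suppose that the polynomial $Q$ has $p+2$ simple real roots, none of them an eigenvalue of $T$. Delete either the smallest or the largest root, and call the others $\sigma_0<\dots<\sigma_p$. Let $\mathcal F$ be the family of all spaces $\operatorname{span}\{w(\sigma_k):k\in S_j\}$, $0\le j\le r$, obtained in this way.

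**Theorem 2.** *Under Assumption 1,*

$$\max_{\dim V=r}J(V)=\sup_{V\in\mathcal F}J(V).$$

*Proof:* See Appendix B.

## IV. A Polynomial-Time Algorithm

A bounded number of parameters does not by itself give an efficient algorithm. The parameters are unbounded, and a sum over selected roots can be an algebraic function of exponential degree. We overcome both obstacles by replacing the objective with a rational function of polynomial degree.

**Theorem 3.** *Let the criterion be $D_\alpha$ for a given rational $\alpha\in(0,1]$, the Chernoff information, or $J$. Given rational means, rational positive definite covariances, $r$ and $\varepsilon\in(0,1)$, a deterministic algorithm returns a rational $p\times r$ matrix of rank $r$ whose criterion is within $\varepsilon$ of the global maximum. The number of bit operations is polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof:* See Appendix C.

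**Remark 2.** This algorithm uses quantifier elimination, and we do not claim that it is practical. For the criteria of Theorem 1, one would instead search numerically over $t$ or $(s,t)$. Each evaluation of $\Phi$ is one symmetric eigenvalue problem.

## V. Concluding Remarks

For two Gaussian classes, the classical divergence criteria can be maximized globally for any number of features. The solution joins the two previously known cases. As with a single feature, each direction belongs to the Anderson–Bahadur family. As with equal means, the directions are selected from the two ends of a spectrum.

Our arguments use the closed forms (1) and (3). They do not cover the Bayes error itself, Rényi orders above one, or more than two classes.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

We use two standard facts. If $M'$ is the compression of a symmetric matrix $M$ to a subspace of codimension $p-r$, then

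$$\operatorname{ind}M'\le\operatorname{ind}M\le\operatorname{ind}M'+p-r. \tag{5}$$

Also, the formula $\mu^\top K^{-1}\mu=\max_y(2\mu^\top y-y^\top Ky)$ for positive definite $K$ gives

$$G\le G_V\ \text{ below the spectrum of }T,\qquad G\ge G_V\ \text{ above it}. \tag{6}$$

Define $F_V,z_V,A_V,R_V$ by replacing $(T,\mu)$ with $(B,m)$. Then

$$R_V(u)=\det\begin{pmatrix}u-B&m\\ q(u)m^\top&L(u)\end{pmatrix}. \tag{7}$$

This polynomial has degree at most $r+1$, and its coefficient of $u^{r+1}$ is $z_V\le z$. Since $q$ vanishes at the ends of $\mathcal I$,

$$F_V(-1/\alpha)=-t/\alpha,\qquad F_V(1/\beta)=s/\beta\quad(\text{the latter when }\beta>0). \tag{8}$$

**Lemma 1.** *Suppose $st\ne0$ and $z_V>0$. Let $\sigma_0^V\le\dots\le\sigma_r^V$ be the roots of $R_V$.*

*(i) All roots lie in $\mathcal I$, except that $\sigma_0^V<-1/\alpha$ when $t<0$, and $\sigma_r^V>1/\beta$ when $s<0$. The same holds for $\sigma_0,\dots,\sigma_p$ whenever $z>0$.*

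*(ii) We have*

$$\frac2\alpha D_\alpha(V)=\sum_{k=0}^r\phi(\sigma_k^V)-\frac{\psi(t)}\alpha-\frac{\psi(s)}\beta+\frac{\psi(z_V)}{\alpha\beta}. \tag{9}$$

*(iii) If $\sigma_k^V\le0$, then $\phi(\sigma_k^V)\le\phi(\sigma_k)$. If $\sigma_k^V\ge0$, then $\phi(\sigma_k^V)\le\phi(\sigma_{k+p-r})$.*

*Proof:* (i) The eigenvalues of $B$ interlace those of $A_V$, so only the two extreme roots can leave $\mathcal I$. By (4), $F_V$ increases from $-\infty$ below the spectrum of $B$, and increases to $+\infty$ above it. The claim follows from (8). The same argument applies to $F$.

(ii) Evaluate $R_V(u)=z_V\prod_k(u-\sigma_k^V)$ at the ends of $\mathcal I$. This gives

$$z_V\prod_k(1+\alpha\sigma_k^V)=t\det(I+\alpha B),\qquad z_V\prod_k(1-\beta\sigma_k^V)=s\det(I-\beta B).$$

For $\beta>0$, taking logarithms of absolute values yields

$$\sum_k\phi(\sigma_k^V)=\operatorname{tr}\phi(B)-\frac{\log|t|}\alpha-\frac{\log|s|}\beta+\frac{\log z_V}{\alpha\beta}.$$

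Now (9) follows from (1) and the identity $\|m\|^2=\frac{z_V-1}{\alpha\beta}-\frac{t-1}\alpha-\frac{s-1}\beta$. For $\beta=0$, use the first product together with $\sum_k\sigma_k^V=\operatorname{tr}A_V=\operatorname{tr}B+\|m\|^2+t-1$.

(iii) Let $u\in\mathcal I$ avoid the spectra of $B$ and $T$. Let $n_V(u)$ and $n(u)$ count the roots of $R_V$ and $R$ below $u$. Since $z_V$ and $q(u)$ are positive, Schur complements give

$$n_V(u)=\operatorname{ind}(u-A_V)=\operatorname{ind}(u-B)+\mathbf 1\{F_V(u)>0\}=\operatorname{ind}\begin{pmatrix}u-B&m\\ m^\top&L(u)/q(u)\end{pmatrix}.$$

The last matrix is a compression of its counterpart for $(T,\mu)$. By (5), $n_V\le n\le n_V+p-r$. Hence

$$\sigma_k\le\sigma_k^V\le\sigma_{k+p-r}\qquad\text{whenever }\sigma_k^V\in\mathcal I.$$

By (i), the root with which $\sigma_k^V$ is compared in (iii) then also lies in $\mathcal I$. The claim follows from (2).

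Two exterior cases remain. If $t<0$, both $\sigma_0^V$ and $\sigma_0$ lie below $-1/\alpha$. There $q<0$, so (6) gives $F\le F_V$. Thus $\sigma_0^V\le\sigma_0$, and $\phi$ increases on that half-line. If $s<0$, then $F\ge F_V$ above $1/\beta$. Thus $1/\beta<\sigma_p\le\sigma_r^V$, and $\phi$ decreases on that half-line. ∎

### B. Upper bound

Fix $V$. Take a small $x\ge0$ outside the spectrum of $B$, and take $\zeta>0$ close to $1$, with $\zeta=1$ if $\alpha=1$. Put $\xi=\zeta-\alpha\beta\|m\|^2$ and

$$s=(1-\beta x)\,[\xi+\beta(1+\alpha x)G_V(x)],\qquad t=(1+\alpha x)\,[\xi-\alpha(1-\beta x)G_V(x)].$$

Substitution shows that $F_V(x)=0$ and $z_V=\zeta$.

We can let $(x,\zeta)\to(0,1)$ while keeping $st\ne0$. Indeed, if $\beta>0$, each $x$ excludes at most two values of $\zeta$. If $\beta=0$, then $s=1$, and $t=(1+x)(1-G_V(x))$ has finitely many zeros.

Let $j$ be the number of negative roots of $R_V$. Then $0\le\sigma_j^V\le x$, and $(s,t,j)$ is admissible by Lemma 1(i). Apply Lemma 1(iii) to each term of (9) with $k\ne j$. This gives

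$$\frac2\alpha D_\alpha(V)\le\Phi(s,t,j)+\phi(x)+\frac{\psi(\zeta)}{\alpha\beta}.$$

The last two terms tend to zero, which proves the upper bound. The choice $(x,\zeta)=(0,1)$ gives Remark 1.

### C. Lower bound

Suppose first that Assumption 1 holds, and let $(s,t,j)$ be admissible. By (4), the roots $\sigma_k$ strictly interlace the eigenvalues of $T$. In an eigenbasis of $T$, the vectors $w(\sigma_k)$, $k\in S_j$, form a Cauchy matrix with rescaled rows. They therefore span an $r$-dimensional space $V$.

For $k\in S_j$, the vector $y=W^\top w(\sigma_k)$ satisfies $(\sigma_k-B)y=m$ and $m^\top y=G(\sigma_k)$. So $(y,-1)$ is a null vector of the matrix in (7) at $u=\sigma_k$. Hence

$$R_V(u)=e(u)\prod_{k\in S_j}(u-\sigma_k),$$

where $e$ is affine with slope $z_V$.

By admissibility, $S_j$ selects every root outside $\mathcal I$. The product thus has sign $(-1)^r\operatorname{sgn}t$ at $-1/\alpha$, and sign $\operatorname{sgn}s$ at $1/\beta$. Comparing with (8) gives $e(-1/\alpha)<0<e(1/\beta)$. When $\beta=0$, the second inequality is replaced by $z_V=1$. In either case $z_V>0$, and the root $\rho$ of $e$ lies in $\mathcal I$. By (9),

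$$\frac2\alpha D_\alpha(V)=\Phi(s,t,j)+\phi(\rho)+\frac{\psi(z_V)}{\alpha\beta}\ge\Phi(s,t,j).$$

For general $(T,\mu)$, approximate by pairs that satisfy Assumption 1. Admissibility persists under small perturbations, and both $\max_VD_\alpha(V)$ and $\Phi(s,t,j)$ are continuous in $(T,\mu)$. The lower bound passes to the limit. ∎

## Appendix B: Proof of Theorem 2

### A. Continuity of the feature spaces

Work in an eigenbasis, so that $T=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $\mu=(a_1,\dots,a_p)^\top$. Let $\chi(u)=\det(u-T)$. Define the $(p-r)\times p$ matrix

$$N_{ki}=\frac{\lambda_i^k}{a_i\chi'(\lambda_i)},\qquad 0\le k<p-r.$$

For a nonzero real polynomial $h$ of degree at most $r$, put $\mathcal K(h)=\ker(Nh(T))$.

**Lemma 2.** *The space $\mathcal K(h)$ has dimension $r$ and depends continuously on $h$. It contains $w(\sigma)$ for every real root $\sigma$ of $h$ outside the spectrum of $T$.*

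*Proof:* The polynomial $h$ vanishes at no more than $r$ eigenvalues. So $Nh(T)$ has at least $p-r$ nonzero columns, and any $p-r$ of them form a rescaled Vandermonde matrix. The rank is thus always $p-r$, which gives the first claim.

The $k$th entry of $Nh(T)w(\sigma)$ is $\sum_ie(\lambda_i)/\chi'(\lambda_i)$, where $e(u)=u^kh(u)/(\sigma-u)$. This is a divided difference of order $p-1$ of a polynomial of degree at most $p-2$, so it vanishes. ∎

In particular, if $h$ has $r$ distinct real roots outside the spectrum, then $\mathcal K(h)$ is the span of the corresponding vectors $w(\sigma)$.

### B. The divergence as a sum over roots

Put $\tilde T=\operatorname{diag}(-2,T,2)$ and $\tilde\mu=(\sqrt2,\mu,\sqrt2)$. Then $H(u)=\tilde\mu^\top(u-\tilde T)^{-1}\tilde\mu$, and

$$Q(u)=\det M(u),\qquad M(u)=u-\tilde T-\ell(u)\tilde\mu\tilde\mu^\top.$$

Let $M_V$ be the compression of $M$ to $\mathbb R\oplus V\oplus\mathbb R$, and let $H_V(u)=G_V(u)+4u/(u^2-4)$. The polynomial $Q_V=\det M_V$ is

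$$Q_V(u)=\det(u-B)\left[u^2-4-4u\ell(u)-(u^2-4)\ell(u)G_V(u)\right].$$

It is not identically zero, because $H_V$ has at least two poles and so cannot equal $1/\ell$. Its degree is at most $r+2$, and its coefficient of $u^{r+2}$ is

$$1-\kappa(4+\|m\|^2). \tag{10}$$

Suppose $\ell(\pm2)\ne0$. At $u=\pm2$, the logarithmic derivative of $Q_V$ equals $\operatorname{tr}(u-B)^{-1}+G_V(u)/2$ plus a term independent of $V$. Subtract the value at $-2$ from the value at $2$, and use (3). We obtain

$$J(V)=2\sum_{\sigma:\,Q_V(\sigma)=0}\omega(\sigma)+\text{a constant depending only on }(\ell,r). \tag{11}$$

The function $\omega$ decreases on $(-2,0]$ and increases on each of $[0,2)$ and $(2,\infty)$. It equals $1$ at $0$, is negative outside $[-2,2]$, and tends to $0$ at infinity.

### C. A path of parameters

The rational function $V\mapsto G_V(0)=-m^\top B^{-1}m$ is not constant. If it were, comparing coordinate subspaces would show that all $a_i^2/\lambda_i$ are equal, so that $T$ is definite. The function would then be nonzero on coordinate subspaces and zero on subspaces orthogonal to $\mu$, a contradiction.

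Put $\kappa_0=1/(4+\|\mu\|^2)$ and $c_0=\kappa_0^2\,\mu^\top T\mu$. Then $|c_0|<2\kappa_0$, and

$$1/H(u)=\kappa_0u-c_0+O(1/u)\qquad(|u|\to\infty).$$

By density, it suffices to prove $J(V)\le\sup_{\mathcal F}J$ when $B$ is invertible, $G_V(0)\ne0$, and $\gamma:=1/G_V(0)$ differs from $-c_0$. Fix such a $V$ and this $\gamma$. Then $Q_V(0)=0$ for every $\kappa$.

Exchanging the classes negates $T,\gamma,c_0$ and the roots, and preserves $J$ and $\mathcal F$. We may therefore assume $\gamma<-c_0$. It follows that $\ell(-2)<0$ for all $\kappa\ge\kappa_0$.

Consider

$$g(u)=\frac{1/H(u)-\gamma}{u},\qquad u\ge2,$$

where $g(2)=-\gamma/2$. The roots of $Q$ above $2$ are the solutions of $g(u)=\kappa$. Since $g$ tends to $\kappa_0$ from above, it attains a maximum $\kappa_*>\kappa_0$ at some $u_*\ge2$. Set $\kappa_1=\min(\kappa_*,1/4)$.

Call $\kappa\in(\kappa_0,\kappa_1)$ *good* if $\ell$ has no zero in the spectrum of $\tilde T$. All but finitely many values are good. For good $\kappa$, no eigenvalue of $\tilde T$ is a root of $Q$, and we write $\iota=\mathbf 1\{\ell(2)<0\}$.

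### D. Location of the roots

Let $\kappa$ be good and let $U\subseteq\mathbb R^p$ have dimension $k$. In the quadratic form of $M_U(-2)$, replace the first coordinate by the inner product with $\tilde\mu$. In that of $M_U(2)$, do the same with the last coordinate. Both forms become block diagonal, and we find

$$\operatorname{ind}M_U(-2)=1,\qquad \operatorname{ind}M_U(2)=k+1+\iota.$$

Across a root of $Q_U$, the index changes by at most the nullity, which is at most the multiplicity. The signs of $Q_U(\pm2)$ are determined by the two indices. We conclude:

> (∗) The number of roots of $Q_U$ in $(-2,2)$ is at least $k+\iota$ and has the same parity. If it equals $k+\iota$, then each of these roots has multiplicity equal to its nullity, and for every $u\in(-2,2)$ the number of roots in $(-2,u)$ is $\operatorname{ind}M_U(u)-1$.

*The full space.* The polynomial $Q$ has a root above $u_*$. If $\iota=0$, then $g(2)<\kappa$, so it has another in $(2,u_*)$. Its degree is $p+2$, so equality holds in (∗). The roots in $(-2,2)$ are simple, since at each of them $M(u)$ is a rank-one perturbation of an invertible matrix. Thus $Q$ has simple roots

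$$-2<\sigma_0<\dots<\sigma_p<u_*<\sigma_{p+1}.$$

Here $\sigma_{p-1}<2$, and $\sigma_p<2$ exactly when $\iota=1$.

*The subspace $V$.* If $\iota=0$, then $1-\ell H_V$ tends to $-\infty$ as $u\downarrow2$, and by (6) it is nonnegative at $\sigma_p$. So $Q_V$ has a root in $(2,\sigma_p]$. For either value of $\iota$, at most $r+\iota+1$ roots can lie in $(-2,2)$, and parity forces equality in (∗).

We have now found $r+1$ roots $\sigma_0^V\le\dots\le\sigma_r^V$. Any further root is real and lies outside $[-2,2]$.

Put $j=\operatorname{ind}M_V(0)-1$, which does not depend on $\kappa$. Then $\sigma_j^V=0$, and $j<r$ if $\iota=0$. By (5) and (∗), the roots of $Q_V$ in $(-2,2)$ satisfy $\sigma_k\le\sigma_k^V\le\sigma_{k+p-r}$. When $\iota=0$, we also have $2<\sigma_r^V\le\sigma_p$. The properties of $\omega$ give

$$\sum_{Q_V(\sigma)=0}\omega(\sigma)\le1+\sum_{k\in S_j}\omega(\sigma_k). \tag{12}$$

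*The competing subspace.* Let $V_\kappa=\mathcal K\big(\prod_{k\in S_j}(u-\sigma_k)\big)$, which belongs to $\mathcal F$. For $k\in S_j$, the null vector $(\sigma_k-\tilde T)^{-1}\tilde\mu$ of $M(\sigma_k)$ lies in $\mathbb R\oplus V_\kappa\oplus\mathbb R$. These $r$ numbers are therefore roots of $Q_{V_\kappa}$, and $r-1+\iota$ of them lie in $(-2,2)$.

There are at most two other roots. By the parity in (∗), exactly one lies in $(-2,2)$, where $\omega\ge1$. Call the last root $\rho_\kappa$, with $\rho_\kappa=\infty$ if the degree is $r+1$. By (11) and (12),

$$J(V_\kappa)\ge J(V)+2\omega(\rho_\kappa). \tag{13}$$

### E. Sending the last root to infinity

The roots $\sigma_0,\dots,\sigma_p$ stay in $[-2,u_*]$ and extend continuously to $\kappa\in[\kappa_0,\kappa_1]$. At $\kappa_0$ they are all the roots of $Q$, whose degree is then $p+1$. By Lemma 2, $V_\kappa$ also extends continuously. Let $m_\kappa$ be the projection of $\mu$ on $V_\kappa$, and put

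$$\Delta(\kappa)=1-\kappa(4+\|m_\kappa\|^2).$$

Clearly $\Delta(\kappa_0)\ge0$. We claim that $\Delta(\kappa_1)\le0$. This is immediate if $\kappa_1=1/4$.

Otherwise $\kappa_1=\kappa_*<1/4$. Since $(1/H)'(2)=1/2$, we have $g'(2)=(1/2-g(2))/2>0$. So $u_*>2$ and $g(2)<\kappa_*$. Hence $\iota=0$ near $\kappa_*$, which implies $j<r$ and $p\in S_j$.

At $\kappa_*$ the point $u_*$ is a double root of $Q$, so $\sigma_p=u_*$. By Lemma 2, $v=(u_*-\tilde T)^{-1}\tilde\mu$ lies in $\mathbb R\oplus V_{\kappa_*}\oplus\mathbb R$. The equation $g'(u_*)=0$ and the Cauchy–Schwarz inequality now give

$$\kappa_*=(1/H)'(u_*)=\frac{\|v\|^2}{(\tilde\mu^\top v)^2}\ge\frac1{4+\|m_{\kappa_*}\|^2}.$$

This proves the claim.

Thus $\Delta$ vanishes at some $\bar\kappa\in[\kappa_0,\kappa_1]$. Let good values $\kappa$ tend to $\bar\kappa$. The polynomials $Q_{V_\kappa}$ converge to a nonzero polynomial, while their coefficient (10) tends to zero. All their roots other than $\rho_\kappa$ are bounded, so $|\rho_\kappa|\to\infty$. Inequality (13) yields $\sup_{\mathcal F}J\ge J(V)$. ∎

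## Appendix C: Proof of Theorem 3

Let $b$ be the input length plus $\lceil\log(1/\varepsilon)\rceil$. Call a positive quantity *moderate* if it lies between $2^{-\operatorname{poly}(b)}$ and $2^{\operatorname{poly}(b)}$.

We use the following result [17, Chs. 11 and 14]. For a first-order formula over the reals with a bounded number of variables, quantifiers can be eliminated in time polynomial in the formula size and in the degrees and bit lengths of its polynomials. If the set it defines is nonempty, an algebraic point of that set can be found and approximated to polynomially many bits in polynomial time.

### A. Reduction to a regular instance

Compute a simultaneous diagonalization of the covariances to polynomially many bits, for example by Cholesky factorization and Jacobi's method. Apply the resulting rational change of coordinates, and perturb the data slightly. We may then assume that $\Sigma_0=I$, that $\Sigma_1$ is diagonal with distinct rational entries $x_i\ne1$, and that $\mu$ has nonzero rational entries $a_i$.

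All compressed covariances have moderate eigenvalues. The criteria are therefore locally Lipschitz in the data with a moderate constant, uniformly in $V$. So the perturbation can be made to change them by at most $\varepsilon/10$.

We keep these coordinates. Put $C_i=\alpha+\beta x_i$ and $\lambda_i=(x_i-1)/C_i$. The objects of the earlier sections become

$$T=\operatorname{diag}(\lambda_i),\qquad G(u)=\sum_i\frac{a_i^2}{C_i(u-\lambda_i)},\qquad N_{ki}=\frac{C_i\lambda_i^k}{a_i\chi'(\lambda_i)}.$$

They are rational in $\alpha$. Assumption 1 holds, and the gaps between the $\lambda_i$ are moderate uniformly in $\alpha\in[0,1]$.

Let $\theta$ denote $t$, $(s,t)$, $(s,t,\alpha)$ or $(\gamma,\kappa)$, for the KL, Rényi, Chernoff information and Jeffreys criteria respectively. Let $P_\theta$ be the corresponding polynomial $R$ or $Q$. Let $\Omega$ be the set of parameters for which $P_\theta$ has full degree and simple real roots, with $0<\alpha<1$ when $\alpha$ varies.

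By Theorems 1 and 2, the optimum is the supremum of the criterion at $\mathcal K\big(\prod_{k\in S}(u-\sigma_k)\big)$ over $\theta\in\Omega$ and at most $2(r+1)$ index sets $S$. For Chernoff information, the criterion here is $\beta D_\alpha$. Inadmissible parameters do no harm, because they still produce $r$-dimensional subspaces. We treat each $S$ separately.

### B. A Lipschitz bound

Put $y_k=\sigma_k/(1+|\sigma_k|)$, and normalize the polynomial as

$$h(u)=\prod_{k\in S}\big[(1-|y_k|)u-y_k\big].$$

Its coefficients are at most $1$ in modulus, and $|h(\sqrt{-1})|\ge2^{-r/2}$. By Lagrange interpolation, among any $r+1$ of the $\lambda_i$ there is one at which $|h|$ is moderate. Hence this holds at $p-r$ or more of them.

The corresponding Vandermonde minor of $Z=Nh(T)$ is moderate in modulus, and so is the least singular value of $Z$. The orthogonal projector onto $\mathcal K(h)$ is

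$$\Pi=I-Z^\top(ZZ^\top)^{-1}Z. \tag{14}$$

The criterion equals the divergence between two Gaussians with covariances $\Pi\Sigma_i\Pi+I-\Pi$ and mean difference $\Pi\mu$. It is therefore Lipschitz in $(y_k)\in[-1,1]^r$, and in $\alpha$ when $\alpha$ varies, with a moderate constant. Fix a moderate rational $\eta$ such that changes of at most $\eta$ in these coordinates alter the criterion by at most $\varepsilon/10$.

### C. Separating the roots

Let $\Omega_\delta\subseteq\Omega$ be the set on which the roots are at least $\delta$ apart and at most $1/\delta$ in modulus. Call $\delta>0$ *sufficient* if every $\theta\in\Omega$ has some $\theta'\in\Omega_\delta$ whose coordinates $y_k$ and $\alpha$ are all within $\eta$ of those of $\theta$.

These coordinates range over a bounded set, which has a finite $\eta$-net drawn from $\Omega$. Hence every small enough $\delta$ is sufficient.

Sufficiency is expressed by a formula of polynomial size in a bounded number of variables. Indeed, having simple real roots is equivalent to positivity of the leading minors of Hermite's Hankel matrix. The rank of a root is then determined by the sign changes among the derivatives at that root, because Descartes' rule is exact for real-rooted polynomials. Quantifier elimination therefore finds, in polynomial time, a sufficient rational $\delta$ of polynomial bit length.

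### D. A rational surrogate

Following [16], for an integer $K$ put

$$e(x)=\prod_{i=-K}^K(x+2^i)^{2K},\qquad \vartheta(x)=\frac{e(x)}{e(x)+e(-x)}.$$

The denominator is positive on $\mathbb R$, and $\vartheta(0)=1/2$. If $2^{-K}\le x\le2^K$, every ratio $|2^i-x|/(2^i+x)$ is at most $1$, and one of them is at most $1/3$. So $\vartheta(x)$ is within $9^{-K}$ of $\mathbf 1\{x>0\}$ whenever $2^{-K}\le|x|\le2^K$.

Let $X$ be the companion matrix of $P_\theta$, and let $\Lambda_k$ be the Lagrange basis polynomials for the nodes $0,\dots,\deg P_\theta-1$. Define

$$\nu(u)=\operatorname{tr}\vartheta(u-X)-\tfrac12,\qquad \hat\sigma_k(\theta)=\operatorname{tr}\big[X\Lambda_k(\nu(X))\big]=\sum_l\sigma_l\Lambda_k(\nu(\sigma_l)).$$

If $2^K\ge2/\delta$, then $|\nu(\sigma_l)-l|\le(p+2)9^{-K}$ on $\Omega_\delta$. A polynomially large $K$ thus gives $|\hat\sigma_k-\sigma_k|\le\eta$ throughout $\Omega_\delta$.

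Insert $\prod_{k\in S}(u-\hat\sigma_k)$ in (14), which is unaffected by rescaling $h$. The resulting criterion is rational in $\theta$, apart from at most three logarithms of moderate determinants. To approximate them, use

$$\log(y+2^{-K})=\log(y+2^K)+\sum_{i=-K}^{K-1}\log\frac{y+2^i}{y+2^{i+1}}.$$

For moderate $y$ and polynomially large $K$, the left side is exponentially close to $\log y$, and the first term on the right is exponentially close to $K\log2$. Each ratio lies in $[1/2,1]$, where the Taylor series of the logarithm converges geometrically. Truncating the series and rounding $\log 2$ gives a rational approximation of polynomial degree.

We obtain a rational function $\hat f(\theta)$ with rational coefficients. It has no pole on $\Omega_\delta$, and is within $\varepsilon/5$ of the criterion there. Its construction has a bounded number of stages. Each stage consists of polynomial-degree substitutions, sums, products and inverses of polynomial-size matrices, in a bounded number of variables. Degrees and bit lengths therefore remain polynomial, and $\hat f$ is computable in polynomial time.

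### E. Output

Use bisection on the value and quantifier elimination to find $\theta\in\Omega_\delta$ at which $\hat f$ is within $\varepsilon/10$ of its supremum, and keep the best index set $S$. Approximate the roots of $P_\theta$, and $\alpha$ if it varies, by rationals to within $\eta$. Return a rational basis of the corresponding kernel $\mathcal K(h)$, mapped back to the original coordinates.

The losses are at most $\varepsilon/5$ from perturbing the instance, $\varepsilon/10$ from restricting to $\Omega_\delta$, $2\varepsilon/5$ from the surrogate, and $\varepsilon/10$ each from bisection and rounding. Their sum is $\varepsilon$. ∎
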